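\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb R}
\newcommand{\calA}{\mathcal A}
\newcommand{\calN}{\mathcal N}
\newcommand{\calS}{\mathcal S}
\newcommand{\calW}{\mathcal W}
\newcommand{\calX}{\mathcal X}
\newcommand{\dt}{\,\mathrm dt}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inter}{\operatorname{int}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}

\title{Virtual stiffness of self-powered adaptive structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Adaptive structures save material because their actuators compensate static displacements. We determine which compensations are possible if the only energy source is a finite store that the actuators recharge from the structure. The structure is linear and fully damped, the actuators are lossless, force limits apply only at rest, and every causal controller is admitted. A specification of the rest states can be met up to every tolerance only if it contains a load-displacement law of the form $C_*w+\partial\phi(w)$ with $\phi$ convex. Here, $C_*$ is a fixed compliance matrix, given by a minimal energy supply problem. If the static load-to-stroke matrix has full rank, the condition is also sufficient, and we construct a controller that measures state and load. Two regimes result. With more load patterns than actuators, generically, nothing is stiffer than locking the actuators, and a nonlinear spring can replace any controller. With more actuators than load patterns and simple natural frequencies, generically, $C_*$ tends to zero at least linearly with the damping.
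\end{abstract}
\maketitle

\section{Introduction}
\noindent The mass of a slender building is largely dictated by displacement limits. An adaptive structure meets these limits with actuators instead of material. The actuators damp vibrations, and they push back against sustained loads, which is known as static compensation or virtual stiffness. Both functions cost energy, which has to be weighed against the material saved~\cite{Sen19}.

Schaller, Zeller, B\"ohm, Sawodny, Tar\'in and Worthmann~\cite{Sch23} treat the first function. Building on the minimal energy supply problem for port-Hamiltonian systems~\cite{Sch21,Fau23}, they damp vibrations while withdrawing energy from the structure. They propose to store this energy and to drive the actuators with it. In this paper, we ask whether the second function, on which the material savings rest, can be operated in this way. How stiff can a structure be made without an external energy supply?

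Self-powered control has been studied mainly for vibration suppression~\cite{Jol97,Scr04}. Feasibility conditions for linear controllers are given in~\cite{Lig22}, and the $H_2$-optimal linear passive controller is treated in~\cite{Scr25}. Several static obstructions are known for linear systems. A stable, strictly proper, negative imaginary system~\cite{Lan08} has a symmetric positive semidefinite static gain. A non-symmetric stiffness does work around cycles~\cite{Odd20}, and reciprocity limits the responses of passive elastic networks~\cite{Vu26}. A series elastic actuator under cascaded linear control cannot passively render more than the stiffness of its own spring~\cite{Val08}. These results do not tell what a nonlinear controller with memory and non-collocated sensors can achieve. To our knowledge, the exact limit has not been determined, even for linear controllers of a general structure.

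We make two contributions, both for linear, fully damped structures with lossless actuators. First, we characterize the static behavior of all causal self-powered controllers (Theorem~\ref{thm:main}). The displacements conjugate to the load $w$ must lie in $C_*w+\partial\phi(w)$ for a convex function $\phi$. The stiffening available, relative to the uncontrolled structure, equals twice the energy that can be withdrawn from the least favorable load change. If the static load-to-stroke matrix has full rank, every such law is realized up to an arbitrarily small tolerance. The controller measures state and load, and its transient forces are bounded but may be large.

Second, we evaluate $C_*$ (Theorem~\ref{thm:limit}). If the transfer function from loads to actuator strokes has full row rank in the closed right half-plane, a collocated nonlinear spring does everything that a self-powered controller can do at rest. This case is generic if there are more load patterns than actuators. If there are more actuators than load patterns and the natural frequencies are simple, then generically the structure can be made arbitrarily stiff as the damping tends to zero. In this regime, the limit known from series elastic actuators fails by an unbounded factor.

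The proofs use several classical ideas: storage functions~\cite{Wil72}, the link between cyclic monotonicity and convex potentials~\cite{Roc66}, and energy shaping~\cite{Tak81}, whose matching conditions were written as matrix inequalities in~\cite{Pra02}.

Section~\ref{sec:prelim} introduces the model and the class of controllers. Section~\ref{sec:theory} contains the results and their proofs. Section~\ref{sec:frame} applies them to a three-storey frame, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Port-Hamiltonian model of a loaded structure}
We use the model of~\cite{Sch23} with an external load,
\begin{equation}\label{eq:sys}
M\ddot q+D\dot q+Kq=Fu+Gw,\qquad y=F^\top\dot q .
\end{equation}
The matrices $M,D,K\in\R^{n\times n}$ are symmetric and positive definite, and $F\in\R^{n\times m}$ and $G\in\R^{n\times d}$ have full column rank. The vector $u$ contains the actuator forces, $F^\top q$ the strokes, and $w$ the amplitudes of $d$ load patterns. For $x=(M\dot q,q)$, we have $\dot x=Ax+Bu+(Gw,0)$ with
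\[
A=\begin{bmatrix}-D&-I\\ I&0\end{bmatrix}Q,\qquad Q=\begin{bmatrix}M^{-1}&0\\0&K\end{bmatrix},\qquad B=\begin{bmatrix}F\\0\end{bmatrix}.
\]
The matrix $A$ is Hurwitz. The Hamiltonian $H(x)=\frac12x^\top Qx$ satisfies the power balance
\begin{equation}\label{eq:balance}
u^\top y=\tfrac{\mathrm d}{\mathrm dt}H(x)+\dot q^\top D\dot q-w^\top G^\top\dot q .
\end{equation}

For constant $w$ and $u$, the rest state is $x_w+Eu$, where $x_w=(0,K^{-1}Gw)$ and $Eu=(0,K^{-1}Fu)$. We set
\[
C_0=G^\top K^{-1}G,\qquad L=F^\top K^{-1}G,\qquad \Gamma=F^\top K^{-1}F .
\]
At rest, the displacements conjugate to the load are $G^\top q=C_0w+L^\top u$, and the strokes are $Lw+\Gamma u$. Hence, $C_0$ is the compliance without actuation, and
\[
C_{\rm lock}=C_0-L^\top\Gamma^{-1}L
\]
is the compliance with locked actuators. We will use \emph{slow ramps}: if the structure is at rest under a constant load and $u$ is moved linearly to a new value during a time $T$, then $\dot q=O(1/T)$. Both the dissipated energy and the final distance to the new rest state are then $O(1/T)$.

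\subsection{Self-powered static compensation}
Let $\calW\subset\R^d$ be compact and convex with non-empty interior. A \emph{load} is a piecewise continuous function $w:[0,\infty)\to\calW$, and we assume $x(0)=0$. A \emph{control law} is any map from loads to $u\in L^1_{\rm loc}$ that is causal, i.e., loads that agree on $[0,t)$ yield forces that agree on $[0,t)$. This covers nonlinear, discontinuous and time-varying controllers with arbitrary memory and with measurements of $x$ and $w$. A control law is \emph{self-powered} if there is $e<\infty$ such that
\[
\int_0^Tu^\top y\dt\le e\qquad\text{for all loads and all }T\ge0 .
\]

For a compact set $\calS\subset\calW\times\R^m$, let $\calS(w)=\{u:(w,u)\in\calS\}$, and let $\calX(w)=x_w+E\calS(w)$ be the set of admissible rest states. A control law \emph{meets} $\calS$ if
\[
\liminf_{t\to\infty}\dist(x(t),\calX(\bar w))=0
\]
for every load that equals a constant $\bar w$ from some time on. No settling time is prescribed.

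We call $\calS$ a \emph{specification} if all sets $\calS(w)$ are non-empty and convex. Limits on displacements, stresses and static actuator forces are of this form, and so is the graph of a continuous law $w\mapsto u(w)$. By $\calS_\varepsilon$ we denote the closed $\varepsilon$-neighborhood of $\calS$ in $\calW\times\R^m$.

\section{Static compensation without external energy}\label{sec:theory}
Suppose that the structure is at rest and that the load changes from $0$ to $\delta\in\R^d$ along $w=\delta+\omega$, where $\omega\in C_c^\infty((0,\infty);\R^d)$. The energy that can be withdrawn is
\[
\calA(w)=\sup_u\Big\{-\int_0^\infty u^\top y\dt\Big\},
\]
where $u$ ranges over the integrable functions with compact support. This is the problem of~\cite{Sch23} with a known load, without state weight and without force limits. The least favorable load change defines two symmetric matrices by
\begin{equation}\label{eq:Lambda}
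\tfrac12\delta^\top\Lambda\delta=\inf_\omega\calA(\delta+\omega),\qquad C_*=C_0-\Lambda .
\end{equation}
Proposition~\ref{prop:formula} shows that the infimum is indeed a quadratic form in $\delta$. Our main result involves the following condition on $\calS$.
\begin{itemize}
\item[(C)] There is a convex function $\phi$ on $\inter\calW$ such that, for every $w\in\inter\calW$, some $u\in\calS(w)$ satisfies $L^\top u+\Lambda w\in\partial\phi(w)$.
\end{itemize}
In terms of displacements, the inclusion reads $G^\top q\in C_*w+\partial\phi(w)$.

\begin{thm}\label{thm:main}
Let $\calS$ be a specification.
\begin{enumerate}[(a)]
\item If, for every $\varepsilon>0$, some self-powered control law meets $\calS_\varepsilon$, then {\rm(C)} holds.
\item Let {\rm(C)} hold and let $\rank L=\min\{m,d\}$. Then, for every $\varepsilon>0$, the set $\calS_\varepsilon$ is met by a self-powered, smooth, time-invariant controller with $m$ states and inputs $x$ and $w$. Its forces are uniformly bounded, and the closed loop converges exponentially under constant loads. Moreover, there are $e,c>0$ such that
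\begin{equation}\label{eq:robust}
\int_{t_0}^{t_1}u^\top y\dt\le e+c\int_{t_0}^{t_1}\|f\|^2\dt\qquad\text{for all }t_0\le t_1
\end{equation}
if an unmeasured force $f$ with $\|f(t)\|\le1$ is added to the right-hand side of~\eqref{eq:sys}.
\end{enumerate}
\end{thm}

We first derive a formula for $C_*$, then prove the two parts of the theorem, and finally evaluate $C_*$.

\subsection{The energy withdrawn from a load change}
For $u\in L^2(-\infty,0;\R^m)$, let $x=(M\dot q,q)$ be the square integrable solution of~\eqref{eq:sys} with $w=0$ on $(-\infty,0]$. Let $\calN$ be the closed subspace of all $u$ for which $G^\top q\equiv0$ on $(-\infty,0]$. These inputs move the structure without moving it in the directions of the loads.

\begin{proposition}\label{prop:formula}
The infimum in~\eqref{eq:Lambda} is a positive semidefinite quadratic form. With $u\in\calN$ and $c,c'\in\R^m$, we have
\begin{align}
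\tfrac12\delta^\top\Lambda\delta&=\sup_{u,c,c'}\Big\{\delta^\top L^\top c-H\big(x(0)+Ec+Bc'\big)-\int_{-\infty}^0\dot q^\top D\dot q\dt\Big\},\label{eq:sup}\\
\tfrac12\delta^\top C_*\delta&=\inf_{u,c,c'}\Big\{H\big(x(0)+Ec+Bc'-x_\delta\big)+\int_{-\infty}^0\dot q^\top D\dot q\dt\Big\}.\label{eq:inf}
\end{align}
\end{proposition}
\begin{proof}
\emph{Time reversal.} Let $\check u$ be a competitor in the definition of $\calA(w)$, and split its output as $y_w+y_{\check u}$ into the responses to $w$ and to $\check u$. Let $x=(M\dot q,q)$ be the response to $u(t)=-\check u(-t)$ without load, starting at rest. The impulse response of $(Ms^2+Ds+K)^{-1}$ is a symmetric matrix. Hence, Fubini's theorem and~\eqref{eq:balance} give
\begin{align}
-\int_0^\infty\check u^\top y_w\dt&=\int_0^\infty w(t)^\top G^\top\dot q(-t)\dt,\label{eq:recip}\\
\int_0^\infty\check u^\top y_{\check u}\dt&=\int_{-\infty}^0u^\top F^\top\dot q\dt=H(x(0))+\int_{-\infty}^0\dot q^\top D\dot q\dt .\nonumber
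\end{align}
Let $\mathcal H$ be the closure of the pairs $(\dot q,x(0))$ in $L^2(-\infty,0;\R^n)\times\R^{2n}$. We write its elements as $h=(v,(p_0,q_0))$ and use the norm $\|h\|^2=H(p_0,q_0)+\int v^\top Dv\dt$. The functionals
\[
\ell_\delta(h)=\delta^\top G^\top q_0,\qquad \ell_\omega(h)=\int_0^\infty\omega(t)^\top G^\top v(-t)\dt
\]
are continuous, and
\[
\calA(\delta+\omega)=\sup_{h\in\mathcal H}\{\ell_\delta(h)+\ell_\omega(h)-\|h\|^2\}=\tfrac14\|\ell_\delta+\ell_\omega\|^2 .
\]
The common kernel of all $\ell_\omega$ is $\mathcal K=\{h\in\mathcal H:G^\top v=0\}$. By the projection theorem,
\[
\inf_\omega\calA(\delta+\omega)=\tfrac14\big\|\ell_\delta|_{\mathcal K}\big\|^2=\sup_{h\in\mathcal K}\{\ell_\delta(h)-\|h\|^2\},
\]
which is a positive semidefinite quadratic form in $\delta$.

\emph{A dense subspace of $\mathcal K$.} Slow ramps show that $(0,Ec)\in\mathcal K$, and short pulses show that $(0,Bc')\in\mathcal K$. By truncation, $(\dot q,x(0))\in\mathcal K$ for $u\in\calN$. We claim that sums of these three elements are dense in $\mathcal K$.

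Let $h\in\mathcal K$ and set $q(t)=q_0-\int_t^0v$. For $a\in\ker F^\top$, the relation
\[
a^\top Mv(t)=a^\top p_0+\int_t^0a^\top(Dv+Kq)\,\mathrm ds\qquad\text{for a.e. }t<0
\]
holds for trajectories and hence on $\mathcal H$. Convolve $q$ with a mollifier supported in $(0,\eta)$. The result $q^\eta$ is smooth on $(-\infty,0]$, its derivatives of positive order lie in $L^2$, and
\begin{equation}\label{eq:unact}
G^\top\dot q^\eta=0,\qquad M\ddot q^\eta+D\dot q^\eta+Kq^\eta\in\im F .
\end{equation}
As $\eta\to0$, we have $\dot q^\eta\to v$ in $L^2$, $q^\eta(0)\to q_0$ and $\dist(p_0-M\dot q^\eta(0),\im F)\to0$.

Now fix $\eta$ and split $q^\eta=q_1+q_2$ with $q_1(t)=\kappa\int_0^\infty e^{-\kappa s}q^\eta(t-s)\,\mathrm ds$. Both parts satisfy~\eqref{eq:unact}. Since $q_2=\dot q_1/\kappa$, the function $q_2$ lies in $W^{2,2}$ and satisfies $G^\top q_2=0$. Thus, it is the response to an element of $\calN$. As $\kappa\to0$, Plancherel's theorem gives $\dot q_1\to0$ in $W^{2,2}(-\infty,0)$. Therefore, $\dot q_1(0)\to0$ and $\ddot q_1(0)\to0$, and~\eqref{eq:unact} yields $\dist(Kq_1(0),\im F)\to0$. This proves the claim.

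On the dense subspace, $\ell_\delta$ equals $\delta^\top L^\top c$, which gives~\eqref{eq:sup}. Completing the square gives~\eqref{eq:inf}.
\end{proof}

Formula~\eqref{eq:inf} has a mechanical reading. The actuators try to reach the shape $x_\delta$ that the load would produce. They may use a static offset $c$, a motion that leaves $G^\top q$ unchanged, and a final impulse $c'$. The compliance $C_*$ measures the remaining distance plus the energy dissipated on the way.

\subsection{Necessity of a convex potential}
The first step is a lower bound for the energy needed between two rest states.

\begin{lemma}\label{lem:transition}
Let $\xi_i=x_{w_i}+Eu_i$ for $i=0,1$, let $\delta=w_1-w_0$, and let $\omega\in C_c^\infty((0,\infty);\R^d)$. Consider solutions $x^j$ of~\eqref{eq:sys} with the load $w_1+\omega$ on intervals $[0,T_j]$ containing the support of $\omega$. If $x^j(0)\to\xi_0$ and $x^j(T_j)\to\xi_1$, then
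\[
\mathcal T_j:=\int_0^{T_j}\big((\dot q^j)^\top D\dot q^j-\omega^\top G^\top\dot q^j\big)\dt
\]
satisfies $\liminf_j\mathcal T_j\ge\frac12\delta^\top C_0\delta-\calA(\delta+\omega)$.
\end{lemma}
\begin{proof}
We may assume that $\mathcal T_j$ is bounded from above, so that $\dot q^j$ is bounded in $L^2$. Subtract the equilibrium $(\xi_0,u_0,w_0)$ and the free response from $x^j(0)-\xi_0$. This changes $\mathcal T_j$ by $o(1)$. The new trajectory starts at rest, has the load $\delta+\omega$, and ends at $\xi_1-\xi_0+o(1)$.

Continue its control by a slow ramp from $u_1-u_0$ to zero, and by zero afterwards. The continuation dissipates $o(1)$ if the ramp is slow enough, and the state tends to $x_\delta$. By~\eqref{eq:balance},
\[
-\calA(\delta+\omega)\le\int_0^\infty u^\top y\dt=H(x_\delta)-\delta^\top C_0\delta+\mathcal T_j+o(1).
\]
The claim follows from $H(x_\delta)=\frac12\delta^\top C_0\delta$.
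\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We first assume that a self-powered law meets a compact set $\calS$, and we do not use convexity of the sets $\calS(w)$.

For a load $w$ and a time $t$, let $r(w,t)$ be the supremum of $\int_t^{t'}u^\top y\,\mathrm ds$ over all $t'\ge t$ and all loads that agree with $w$ on $[0,t)$. This is the energy reserve that the controller needs at time $t$. It is non-negative, and it is finite because the law is self-powered. For every such continuation $w'$, causality gives
\begin{equation}\label{eq:dp}
r(w,t)\ge\int_t^{t'}u^\top y\,\mathrm ds+r(w',t').
\end{equation}
Let $V(\xi)\in[0,\infty]$ be the least value of $\liminf_jr(w^j,t_j)$ over all sequences of loads and times whose states $x^j(t_j)$ converge to $\xi$. If there is no such sequence, let $V(\xi)=\infty$. The function $V$ is lower semicontinuous. For $\bar w\in\calW$, define
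\begin{equation}\label{eq:Psi}
\Psi(\bar w)=-\min_{\xi=(0,q)\in\calX(\bar w)}\big\{V(\xi)+H(\xi)-\bar w^\top G^\top q\big\}.
\end{equation}
This value is finite. To see this, apply the constant load $\bar w$ from time zero, and use~\eqref{eq:dp} and~\eqref{eq:balance} along times at which the state approaches $\calX(\bar w)$.

Fix $w_0\in\calW$ and a minimizer $\xi_0=(0,q_0)$ in~\eqref{eq:Psi}. Choose $(w^j,t_j)$ with $x^j(t_j)\to\xi_0$ and $r(w^j,t_j)\to V(\xi_0)$. Let $w_1=w_0+\delta$ and $\omega$ be such that $w_1+\omega$ takes values in $\calW$, and continue $w^j$ after $t_j$ by $w_1+\omega(\cdot-t_j)$. Since the law meets $\calS$, the state comes within $1/j$ of $\calX(w_1)$ at some time after $\omega$ has ended. Along a subsequence, these states converge to some $\xi_1=(0,q_1)\in\calX(w_1)$. By~\eqref{eq:dp} and~\eqref{eq:balance},
\[
V(\xi_0)\ge V(\xi_1)+H(\xi_1)-H(\xi_0)-w_1^\top G^\top(q_1-q_0)+\liminf_j\mathcal T_j .
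\]
In view of~\eqref{eq:Psi}, this implies
\begin{equation}\label{eq:key}
\Psi(w_0+\delta)\ge\Psi(w_0)+\delta^\top G^\top q_0+\liminf_j\mathcal T_j .
\end{equation}
For $\omega=0$, we have $\mathcal T_j\ge0$. As the admissible rest states are bounded, $\Psi$ is Lipschitz continuous.

Now let $w_0\in\inter\calW$, $\delta\in\R^d$ and $\eta>0$. Choose $\omega$ with $\calA(\delta+\omega)\le\frac12\delta^\top\Lambda\delta+\eta$. For small $|\theta|$, the load $w_0+\theta(\delta+\omega)$ stays in $\calW$, and $\calA$ scales with $\theta^2$. Hence,~\eqref{eq:key} and Lemma~\ref{lem:transition} show that $\phi(w)=\Psi(w)-\frac12w^\top C_*w$ satisfies
\[
\phi(w_0+\theta\delta)\ge\phi(w_0)+\theta\,\delta^\top(G^\top q_0-C_*w_0)-\eta\theta^2
\]
for all sufficiently small $|\theta|$. A continuous function on an interval whose lower second symmetric derivative is everywhere non-negative is convex~\cite[Ch.~I, \S10]{Zyg59}. Thus, $\phi$ is convex along all segments in $\inter\calW$, and $G^\top q_0-C_*w_0\in\partial\phi(w_0)$. This is~(C).

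Finally, under the hypothesis of the theorem, we obtain (C) for every $\calS_\varepsilon$, with functions $\phi_\varepsilon$ that are uniformly Lipschitz for $\varepsilon\le1$. After subtracting constants, a subsequence converges uniformly as $\varepsilon\to0$. For each $w\in\inter\calW$, the corresponding forces accumulate at a point of $\calS(w)$, and the subgradient inequality passes to the limit.
\end{proof}

\subsection{Construction of a self-powered controller}
The controller consists of a linear part, whose compliance is close to $C_*$, and a slow nonlinear part, which adds $\partial\phi$.

For $\mu\in(0,1)$ and $\pi=(a,b)\in\R^n\times\R^n$, define a positive semidefinite matrix $Y_\mu$ by
\begin{equation}\label{eq:Y}
\tfrac12\pi^\top Y_\mu\pi=\max_{u\in\calN}\big\{b^\top q(0)-a^\top M\dot q(0)-J_\mu(u)\big\},
\end{equation}
where
\[
J_\mu(u)=\int_{-\infty}^0\big(\dot q^\top(D+\mu I)\dot q+\mu\|u\|^2\big)\dt .
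\]
The maximizer is unique and linear in $\pi$, and it satisfies $Y_\mu\pi=(-M\dot q(0),q(0))$. We set
\begin{align*}
X_\mu&=Q^{-1}+Y_\mu+\mu^{-1}BB^\top,\\
\Sigma&=(1-\mu)\big(E^\top X_\mu^{-1}E\big)^{-1},\qquad X=X_\mu-E\Sigma E^\top .
\end{align*}
By the Schur complement criterion, $X$ is positive definite.

\begin{lemma}\label{lem:linear}
As $\mu\to0$, we have $L^\top\Sigma L\to\Lambda$. For each $\mu$, there are matrices $N$ and $N_w$ such that $A_c=A+BN$ and $G_cw=(Gw+FN_ww,0)$ have the following properties.
\begin{enumerate}[(a)]
\item For $\pi=(a,b)$, let $Mv$ be the first block of $X\pi$. Then $\pi^\top G_cw=v^\top Gw$ and
\begin{equation}\label{eq:lmi}
\pi^\top A_cX\pi+v^\top Dv+\mu\|v-a\|^2\le0 .
\end{equation}
\item The matrix $A_c$ is Hurwitz. The solution of $A_c\hat x+G_cw=0$ is $\hat x_w=x_w-E\Sigma Lw$, and $E^\top X^{-1}\hat x_w=Lw$.
\end{enumerate}
\end{lemma}
\begin{proof}
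The Legendre transform of a sum is the infimal convolution of the transforms, and $H$ is even in the momentum. Hence,
\[
\tfrac12c^\top E^\top X_\mu^{-1}Ec=\min_{u\in\calN,\,c'}\big\{H(x(0)+Ec+Bc')+J_\mu(u)+\tfrac\mu2\|c'\|^2\big\}.
\]
Subtract this from $\delta^\top L^\top c$ and maximize over $c$. The result is $\frac12\delta^\top L^\top\Sigma L\delta/(1-\mu)$. As $\mu$ decreases to zero, it increases to the supremum in~\eqref{eq:sup}. This proves the first claim.

(a) Let $q$ belong to the maximizer in~\eqref{eq:Y}, and set $\beta=\dot q(0)$. Then
\[
v=a-\beta+\mu^{-1}M^{-1}FF^\top a,\qquad G^\top\beta=0 .
\]
The first identity therefore holds with $N_w=\mu^{-1}F^\top M^{-1}G$.

Next, let $B^\top\pi=F^\top a=0$, so that $v=a-\beta$. The second block of $X\pi$ lies in $K^{-1}b+q(0)+\im K^{-1}F$, and a direct computation gives
\begin{equation}\label{eq:comp}
\pi^\top AX\pi+v^\top Dv=\beta^\top D\beta-b^\top\beta-a^\top\big(D\beta+Kq(0)\big).
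\end{equation}
The function $\Theta=b^\top q-a^\top M\dot q$ has the continuous derivative $b^\top\dot q+a^\top(D\dot q+Kq)$. For $h>0$, the delayed input $u(\cdot-h)$ belongs to $\calN$. Comparing it with the maximizer yields
\[
\int_{-h}^0\dot q^\top(D+\mu I)\dot q\dt\le\Theta(0)-\Theta(-h).
\]
Dividing by $h$ and letting $h\to0$ shows that~\eqref{eq:comp} is at most $-\mu\|\beta\|^2$.

Write the left-hand side of~\eqref{eq:lmi} for $N=0$ as $\pi^\top Z\pi$ with $Z$ symmetric. We have shown that it is non-positive on $\ker B^\top$. Let $\Pi$ be the orthogonal projector onto $\ker B^\top$, and choose $N$ with $BNX=-(I-\Pi)Z(I+\Pi)$. The left-hand side of~\eqref{eq:lmi} then equals $\pi^\top\Pi Z\Pi\pi\le0$.

(b) If $\pi=(0,b)$ and $v=0$, the non-positive form in~\eqref{eq:lmi} vanishes at $\pi$. Its derivative at $\pi$ then vanishes as well, i.e.,
\begin{equation}\label{eq:polar}
\pi'^\top A_cX\pi=-b^\top v'\qquad\text{for all }\pi',
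\end{equation}
where $v'$ belongs to $\pi'$. Let $X\pi$ be an eigenvector of $A_c$ whose eigenvalue has non-negative real part. The Hermitian version of~\eqref{eq:lmi} gives $v=a=0$. The second block row of $A_c$ then shows that the eigenvalue is zero. Now~\eqref{eq:polar} yields $b=0$, a contradiction. Hence, $A_c$ is Hurwitz.

For $\pi=(0,Gw)$, we have $Y_\mu\pi=0$ by the definition of $\calN$, and $E^\top\pi=Lw$. Thus, $X\pi=\hat x_w$ and $v=0$. By~\eqref{eq:polar} and part~(a), $A_c\hat x_w=-G_cw$.
\end{proof}

The second lemma replaces $\phi$ by a smooth convex function of the strokes.

\begin{lemma}\label{lem:smooth}
Let {\rm(C)} hold, $\rank L=\min\{m,d\}$ and $\varepsilon>0$. For small $\mu$, there is a smooth convex $\varphi:\R^m\to\R$ with bounded gradient and Hessian such that
\[
\big(w,\nabla\varphi(Lw)-\Sigma Lw\big)\in\calS_\varepsilon\qquad\text{for all }w\in\calW .
\]
\end{lemma}
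\begin{proof}
Let $u(w)$ be the force of least norm that satisfies~(C). This is a bounded Borel function. Fix a smooth probability density $\chi$ with compact support in $\inter\calW$ and mean $w_c$, and set
\[
u^\eta(w)=\int u\big((1-\eta)w+\eta\xi\big)\chi(\xi)\,\mathrm d\xi .
\]
This function is smooth on a convex neighborhood of $\calW$. There, $L^\top u^\eta(w)+\Lambda w$ is the gradient of the convex function
\[
\psi(w)=\frac1{1-\eta}\int\phi\big((1-\eta)w+\eta\xi\big)\chi(\xi)\,\mathrm d\xi+\frac\eta2(w-w_c)^\top\Lambda(w-w_c).
\]

For small $\eta$, the graph of $u^\eta$ over $\calW$ lies in $\calS_{\varepsilon/2}$, by the argument of~\cite{Cel69}. Indeed, each $w'$ has a neighborhood of radius at most $\varepsilon/4$ on which $\calS(\cdot)$ stays within $\varepsilon/4$ of the convex set $\calS(w')$. It suffices that the averaging takes place on sets smaller than a Lebesgue number of this cover.

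By Lemma~\ref{lem:linear}, $\Lambda$ vanishes on $\ker L$, and $\Lambda-L^\top\Sigma L=L^\top\Delta L$ with symmetric matrices $\Delta\to0$ as $\mu\to0$. For $\nu>0$, let
\[
g(w)=u^\eta(w)+(\Sigma+\Delta+\nu I)Lw,\qquad\psi_\nu(w)=\psi(w)+\tfrac\nu2\|Lw\|^2 .
\]
Then $L^\top g=\nabla\psi_\nu$. For small $\mu$ and $\nu$, the graph of $g(w)-\Sigma Lw$ lies in $\calS_{3\varepsilon/4}$. It remains to approximate $g(w)$ uniformly by $\nabla\varphi(Lw)$.

We note that $Lw=Lw'$ implies $g(w)=g(w')$. This is trivial if $L$ is injective. If $L$ is surjective, then $(\nabla\psi_\nu(w)-\nabla\psi_\nu(w'))^\top(w-w')=0$. By convexity, the two gradients coincide, and $L^\top$ is injective. By compactness, $g(w)-g(w')$ is uniformly small whenever $L(w-w')$ is small.

For a finite net $\{w_j\}\subset\calW$ and $\kappa>0$, define
\[
l_j(z)=\psi_\nu(w_j)+g(w_j)^\top(z-Lw_j),\qquad\varphi(z)=\kappa\log\sum_je^{l_j(z)/\kappa}.
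\]
The function $\varphi$ is convex with bounded gradient and Hessian. Its gradient is the average of the $g(w_j)$ with weights proportional to $e^{l_j(z)/\kappa}$. We have
\[
l_j(Lw)\le\psi_\nu(w)-\tfrac\nu2\|L(w-w_j)\|^2,
\]
while $\max_jl_j(Lw)\to\psi_\nu(w)$ uniformly as the net is refined. For a fine net and then small $\kappa$, the weights at $z=Lw$ therefore concentrate, uniformly in $w$, on indices with $Lw_j$ arbitrarily close to $Lw$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $\mu$ and $\varphi$ from Lemma~\ref{lem:smooth}. With $\rho=\nabla\varphi(\zeta)$, $\hat x=x-E\rho$ and $\sigma=E^\top X^{-1}\hat x$, the controller is
\begin{equation}\label{eq:controller}
u=N\hat x+N_ww+\rho,\qquad\tau\dot\zeta=\sigma-\zeta,\qquad\zeta(0)=0 .
\end{equation}
Since $AE=-B$, the closed loop satisfies
\[
\dot{\hat x}=A_c\hat x+G_cw+(f,0)-E\dot\rho,\qquad\|\dot\rho\|\le c_1\|\sigma-\zeta\|/\tau ,
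\]
where $c_1$ bounds the Hessian of $\varphi$.

Let $A_c^\top S+SA_c=-I$. Choose first $\theta>0$ small and then $\tau$ large. For $w=0$ and $f=0$, the derivative of $\hat x^\top S\hat x+\theta\tau\|\zeta\|^2$ is then at most $-\frac12\|\hat x\|^2-\frac\theta2\|\zeta\|^2$. Hence, $\hat x$, $\zeta$, $x$ and $u$ are uniformly bounded for bounded $w$ and $f$.

For constant $w$ and $f=0$, the same estimate applies to $(\hat x-\hat x_w,\zeta-Lw)$ by Lemma~\ref{lem:linear}(b). Thus, $x$ converges exponentially to $x_w+E(\nabla\varphi(Lw)-\Sigma Lw)$, and the controller meets $\calS_\varepsilon$.

It remains to estimate the supplied energy. Let $\pi=(a,b)=X^{-1}\hat x$, so that $v=\dot q$. Lemma~\ref{lem:linear}(a) gives
\[
\tfrac{\mathrm d}{\mathrm dt}\tfrac12\hat x^\top X^{-1}\hat x\le-v^\top Dv-\mu\|v-a\|^2+v^\top Gw+a^\top f-\sigma^\top\dot\rho .
\]
By convexity of $\varphi$,
\[
\sigma^\top\dot\rho=\zeta^\top\dot\rho+\tau\dot\zeta^\top\nabla^2\varphi(\zeta)\dot\zeta\ge\tfrac{\mathrm d}{\mathrm dt}\big(\zeta^\top\rho-\varphi(\zeta)\big).
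\]
Inserting both estimates into the power balance with the load $Gw+f$, we obtain
\[
u^\top y\le\tfrac{\mathrm d}{\mathrm dt}\Big(H(x)-\tfrac12\hat x^\top X^{-1}\hat x-\zeta^\top\rho+\varphi(\zeta)\Big)+\frac{\|f\|^2}{4\mu}.
\]
The expression in parentheses is uniformly bounded. This proves~\eqref{eq:robust}, and the case $f=0$ shows that the controller is self-powered.
\end{proof}

\subsection{The stiffness limit}
Theorem~\ref{thm:main} identifies $C_*$ as the least compliance that is available without external energy. It also shows that Maxwell--Betti reciprocity survives any self-powered control.

\begin{corollary}\label{cor}
Let $\rank L=\min\{m,d\}$.
\begin{enumerate}[(a)]
\item A linear static law $u=Uw$ is realized by self-powered control up to every tolerance if and only if its compliance $C_0+L^\top U$ is symmetric and $C_0+L^\top U\ge C_*$.
\item If $\calW$ is the Euclidean unit ball, the infimum of the bounds on $\|G^\top q\|$ at rest that self-powered control can guarantee is $\|C_*\|$.
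\end{enumerate}
\end{corollary}
\begin{proof}
Part~(a) is condition~(C) for a linear law. For~(b), monotonicity of $\partial\phi$ at the points $\pm w$ shows that every guaranteed bound is at least $w^\top C_*w/\|w\|$ for $0<\|w\|<1$. Conversely, $\Lambda$ vanishes on $\ker L$, so there is $U$ with $L^\top U=-\Lambda$, and~(a) applies.
\end{proof}

We now compare $C_*$ with $C_{\rm lock}$. Let $P(s)=F^\top(Ms^2+Ds+K)^{-1}G$ be the transfer function from loads to strokes, so that $P(0)=L$.

\begin{thm}\label{thm:limit}
We have $0\le C_*\le C_{\rm lock}$, and the following statements hold.
\begin{enumerate}[(a)]
\item Let $\rank L=m$. Then $C_*=C_{\rm lock}$ if and only if $\rank P(s)=m$ for all $\operatorname{Re}s>0$. In this case, every specification that satisfies {\rm(C)} is met up to every tolerance by a self-powered spring $u=-\nabla\Phi(F^\top q)$, where $\Phi$ need not be convex.
\item Let $D=\alpha D_0$, and assume that
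\begin{equation}\label{eq:rank}
\rank G^\top M^{-1}F=d,\qquad\rank\begin{bmatrix}K-\lambda M&F\\G^\top&0\end{bmatrix}=n+d\quad\text{for all }\lambda\in\mathbb C .
\end{equation}
Then there are $c_1,c_2>0$ such that, for all small $\alpha>0$ and all $\delta$,
\[
c_1\alpha\dist(G\delta,\im F)^2\le\delta^\top C_*\delta\le c_2\alpha\dist(G\delta,\im F)^2 .
\]
\item If $d>m$, then for almost every $G$ we have $\rank P(s)=m$ for all $\operatorname{Re}s\ge0$. If $m>d$ and the eigenvalues of $M^{-1}K$ are simple, then~\eqref{eq:rank} holds for almost every $F$.
\end{enumerate}
\end{thm}
\begin{proof}
By~\eqref{eq:inf}, $C_*\ge0$. For $u=0$, the supremum in~\eqref{eq:sup} is attained at $c=\Gamma^{-1}L\delta$ and $c'=0$, with the value $\frac12\delta^\top L^\top\Gamma^{-1}L\delta$. Hence, $C_*\le C_{\rm lock}$, with equality if $\calN=\{0\}$.

(a) A stable rational matrix with full row rank in the open right half-plane is outer, i.e., it maps the Hardy space $H^2$ onto a dense subspace of $H^2$~\cite[Ch.~7]{Fra87}. By the symmetry used in~\eqref{eq:recip}, the time reversal of any $u\in\calN$ is orthogonal to $PH^2$. Thus, the rank condition implies $\calN=\{0\}$.

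If it fails at $s_0$, then $P(s_0)^\top u_0=0$ for some $u_0\ne0$, and the real and imaginary parts of $u_0e^{s_0t}$ lie in $\calN$. For a non-zero element of $\calN$, the stroke $F^\top q$ cannot vanish identically, by~\eqref{eq:balance}. After a delay, we may assume $F^\top q(0)\ne0$. Choose $\delta$ with $c=\Gamma^{-1}L\delta=F^\top q(0)$. Replacing $u=0$ by $\theta u$ in~\eqref{eq:sup} changes the value by $-\theta\|c\|^2+O(\theta^2)$. Hence, $C_*\ne C_{\rm lock}$.

For the last claim in~(a), note that $\calN=\{0\}$ gives $\Sigma=(1-\mu)\Gamma^{-1}$. With $\varphi$ from Lemma~\ref{lem:smooth} and the Legendre transform $\chi^*$, set
\[
\chi(g)=\tfrac\mu2g^\top\Gamma g+\varphi(\Gamma g),\qquad\Phi(z)=\chi^*(z)-\tfrac12z^\top\Gamma^{-1}z .
\]
The total potential of structure and spring is
\[
\tfrac12q^\top(K-F\Gamma^{-1}F^\top)q+\chi^*(F^\top q).
\]
It is strongly convex with bounded H\"older-free Hessian bound, i.e., its Hessian is bounded from above and below by positive multiples of the identity. The energy plus a small multiple of $q^\top M\dot q$, with $q$ measured from the rest state, is therefore a strict Lyapunov function. The state is bounded for bounded loads and tends to the unique rest state for constant loads. Since $u^\top y=-\frac{\mathrm d}{\mathrm dt}\Phi(F^\top q)$, the spring is self-powered.

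Finally, let $g=\Gamma^{-1}Lw$. The force $u=\nabla\varphi(Lw)-\Sigma Lw$ produces the stroke $z=Lw+\Gamma u=\nabla\chi(g)$. Thus, $u=\Gamma^{-1}z-g=-\nabla\Phi(z)$, and the rest state is that of Lemma~\ref{lem:smooth}.

(b) By the first condition in~\eqref{eq:rank}, the constraint $G^\top\ddot q=0$ can be solved for $d$ components of $u$. This leaves a linear control system on $\{G^\top q=G^\top\dot q=0\}$ that depends continuously on $\alpha$. At $\alpha=0$, the second condition with $\lambda=-s^2$ is its Hautus test. Hence, the system is controllable in unit time, uniformly for small $\alpha$.

The case $\lambda=0$ shows that $\rank L=d$, so we can choose $c$, linearly in $\delta$, with $L^\top c=C_0\delta$. Then $x_\delta-Ec$ satisfies $G^\top q=G^\top\dot q=0$. Steer the constrained system from zero at $t=-1$ to this state at $t=0$. In~\eqref{eq:inf} with $c'=0$, the first term vanishes and the second is $O(\alpha)\|\delta\|^2$. Moreover, $C_*\delta=0$ if $G\delta\in\im F$, again by~\eqref{eq:inf}. This gives the upper bound.

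For the lower bound, take any competitor in~\eqref{eq:inf}, denote its first term by $H_0$, and let $a\in\ker F^\top$ be a unit vector. Then $|a^\top Kq(0)-a^\top G\delta|^2=O(H_0)$. Testing $a^\top(M\ddot q+D\dot q+Kq)=0$ with a bump function on $(-1,0)$ gives $|a^\top Kq(0)|=O(\|\dot q\|_{L^2})$. For $\alpha\le1$, we conclude that $\alpha|a^\top G\delta|^2=O(H_0+\alpha\|\dot q\|_{L^2}^2)$, as claimed.

(c) Let $d>m$. For each $s$ with $\det(Ms^2+Ds+K)\ne0$, the map $G\mapsto P(s)$ from $\mathbb C^{n\times d}$ to $\mathbb C^{m\times d}$ is linear and surjective. The matrices of deficient rank have complex codimension $d-m+1\ge2$. As $s$ has one complex dimension, all $G$ for which some $s$ is exceptional lie in a proper algebraic subset. Its real points form a null set.

For $m>d$, the same argument applies to $F\mapsto G^\top(K-\lambda M)^{-1}F$, away from the eigenvalues. At each eigenvalue $\lambda$, the solutions of $(K-\lambda M)a+Gb=0$ form a space of dimension at most $d+1\le m$, and $a$ determines $b$. For almost every $F$, the condition $F^\top a=0$ then forces $(a,b)=0$. The first condition in~\eqref{eq:rank} also holds for almost every $F$.
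\end{proof}

We briefly discuss the role of the load model. The rank condition in~(a) always holds if $\im F\subset\im G$, in particular if all nodes can be loaded independently. Since $C_*$ does not depend on the size of $\calW$, arbitrarily weak additional load patterns can rule out operation on a finite store for all time. The bound~\eqref{eq:robust} quantifies this effect. A controller designed for the dominant patterns needs an external supply that is at most quadratic in the neglected loads.

\section{Static compensation of a three-storey frame}\label{sec:frame}
We consider a shear frame with three unit masses, unit storey stiffnesses and $D=\alpha K$. Actuators are placed in parallel to the two upper storeys, i.e.,
\[
M=I,\qquad K=\begin{bmatrix}2&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix},\qquad F=\begin{bmatrix}-1&0\\1&-1\\0&1\end{bmatrix}.
\]
Without load, a motion can be produced by the actuators if and only if
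\begin{equation}\label{eq:frame}
\ddot q_1+\ddot q_2+\ddot q_3+\alpha\dot q_1+q_1=0 .
\end{equation}

\subsection{Loads on the two upper floors}
Let $G=[e_2,e_3]$. For $q_2=q_3=0$, equation~\eqref{eq:frame} has no non-zero solution in $L^2(-\infty,0)$. Hence, $\calN=\{0\}$ and $C_*=C_{\rm lock}$, a matrix with all entries equal to one. No self-powered controller can compensate the drift of the ground storey.

\subsection{A load on the top floor}
Let $G=e_3$, so that $C_0=3$ and $C_{\rm lock}=1$. Minimizing over $c$ and $c'$ in~\eqref{eq:inf} gives
\[
C_*=\inf\Big\{(q_1(0)-1)^2+\tfrac13(\dot q_1(0)+\dot q_2(0))^2+2\alpha\int_{-\infty}^0\dot q^\top K\dot q\dt\Big\},
\]
where $q$ ranges over the $W^{2,2}$ solutions of~\eqref{eq:frame} with $q_3=0$. Let $b=(4\sqrt3-6+2\alpha^2)^{1/2}$, and let $p$ solve
\[
\sqrt6\,\ddot p-b\dot p+\sqrt2\,p=0,\qquad p(0)=0,\quad\dot p(0)=\beta .
\]
This function decays as $t\to-\infty$. The relations $q_1=\dot p$ and $\dot q_1+\dot q_2=-(p+\alpha\dot p)$ define an admissible motion. Integration by parts yields
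\[
\int_{-\infty}^0\dot q^\top K\dot q\dt=3\alpha\beta^2+\int_{-\infty}^0\big(6\ddot p^2+(2\alpha^2-6)\dot p^2+2p^2\big)\dt=(3\alpha+\sqrt6\,b)\beta^2 .
\]
Minimizing over $\beta$, we find $C_*\le\vartheta/(1+\vartheta)$ with $\vartheta=2\sqrt6\,b\alpha+\frac{19}3\alpha^2$. Table~\ref{tab} lists the resulting values. For $\alpha=0.02$, self-powered control can make the frame more than eleven times as stiff as it is with rigid upper storeys.

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|c|}\hline
&$\alpha=0.05$&$\alpha=0.02$&$\alpha=0.005$\\\hline
No actuation&3&3&3\\
Locked actuators&1&1&1\\\hline
Self-powered limit, two load patterns&1&1&1\\
Self-powered limit, one load pattern&$\le0.202$&$\le0.089$&$\le0.024$\\\hline
\end{tabular}
\caption{Static displacement of the top floor per unit load on the top floor.}\label{tab}
\end{table}

\section{Conclusion and outlook}\label{sec:concl}
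For linear, fully damped structures, we have shown that self-powered static compensation requires a complementary energy that is at least as convex as $\frac12w^\top C_*w$. For lossless actuators and a static load-to-stroke matrix of full rank, this condition is sufficient up to an arbitrary tolerance. The virtual stiffness available is thus fixed by the energy that can be withdrawn from a load change. Generically, it reduces to locking when load patterns outnumber actuators. When actuators outnumber load patterns and the natural frequencies are simple, it is generically limited only by the damping.

The necessary condition remains valid under force limits and actuator losses, since both only shrink the class of control laws. The exact limit in their presence is open, as are the smallest sufficient store and the least energy consumption for specifications that violate~(C).

\end{document}
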